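\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Learning Smooth Populations of Parameters\\ with Informative Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study pointwise estimation of an $s$-smooth binomial mixing density when the trials are \emph{informative}, meaning that the law of a unit's success probability may depend on its number of trials. The error bounds of \citet{lbk} and the minimax theory of \citet{lk} both exclude such dependence. We remove this assumption and determine the minimax risk up to constants, for every sample size and every collection of trial counts, both when the dependence is bounded in a H\"older norm and when it is arbitrary. Our bias bound improves on that of \citet{lbk} even in their model, with the same order of variance. We also find necessary and sufficient conditions on the harmonic mean of the trials for the classical rate $n^{-s/(2s+1)}$ to be guaranteed. Under arbitrary dependence the threshold is $n^{(s+3)/(2s+1)}/\log n$. Finally, one estimator attains the minimax rate when the trials are uninformative and is within a factor $\sqrt{\log n}$ of it under every form of dependence considered.
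\end{abstract}

\section{Introduction}

In a binomial mixture, each of $n$ units has a latent success probability and reports its number of successes in $t_i$ trials. The aim is to learn how the probabilities are distributed across units. For a common number of trials, \citet{tian} and \citet{vinayak} obtained optimal Wasserstein rates, and \citet{ye} studied estimation of a Lipschitz mixing density.

\citet{lbk} allowed unequal trials and an $s$-smooth density. Their main theorem bounds the error of a kernel density estimator (KDE) with bandwidth $h$, applied to the empirical proportions. In its simplified form, for Lipschitz densities and kernels, it gives
\begin{equation}\label{eq:old}
|\text{bias}|\lesssim h^s+\frac1{\sqrt{\tilde t}}+\frac1{h\tilde t},\qquad \text{variance}\lesssim\frac1{nh},
\end{equation}
where $\tilde t$ is the harmonic mean of the trials. For $s\ge2$, a centered KDE replaces $\tilde t^{-1/2}$ by $\tilde t^{-1}$. \citet{lk} then found the minimax rate using a Legendre--Hahn series estimator. With unequal trials, their rate is governed by an effective sample size at each polynomial degree. Theirs is the closest work to ours.

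Both papers assume that every unit has the same mixing density, whatever its number of trials. This is restrictive when the trial counts were not assigned by design. In the application of \citet{lbk}, for instance, it requires conviction rates to have the same distribution in counties with a handful of cases as in counties with tens of thousands. \citet{chen} discusses the failure of the analogous assumption in Gaussian empirical Bayes problems. The assumption also drives the theory. It allows fine features of the density to be learned from the most precise units alone, as in heteroscedastic deconvolution \citep{dm}. Without it, weighting by precision changes the estimand.

In this paper each unit has its own mixing density, and only the population density is required to be $s$-smooth. We make three contributions.
\begin{enumerate}
\item We prove bias and variance bounds that are sharper than \eqref{eq:old} and hold under weaker assumptions (Theorem~\ref{thm:bounds} and Corollary~\ref{cor:simple}).
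\item We determine the minimax risk for every trial profile, under dependence of a given size and under arbitrary dependence (Theorem~\ref{thm:minimax}). This yields sharp conditions on $\tilde t$ for the classical rate (Corollary~\ref{cor:oracle}).
\item We construct an estimator that adapts to the unknown dependence and loses nothing in rate when there is none (Theorem~\ref{thm:adapt}).
\end{enumerate}
The case of no dependence in Theorem~\ref{thm:minimax} is the problem treated by \citet{lk}, and we claim no novelty for it.

\subsection{Setup \& Notation}

The pairs $(Q_i,X_i)$, $i=1,\dots,n$, are independent, with
\[
Q_i\sim p_i,\qquad X_i\mid Q_i=q\sim\Bin(t_i,q).
\]
Here the $t_i$ are known positive integers, the $p_i$ are densities on $[0,1]$, and only the $X_i$ are observed. The target is $p(u)$ at a fixed $u\in(0,1)$, where
\[
p\coloneqq\frac1n\sum_{i=1}^np_i
\]
is the density of the success probability of a unit picked at random. One may think of $p_i$ as a conditional density given $t_i$. Our lower bounds remain valid if units with equal trial counts must have equal densities.

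For $\beta>0$, let $\|f\|_{C^\beta}$ be the maximum of the sup norms of $f,\dots,f^{(j)}$ and the $(\beta-j)$-H\"older constant of $f^{(j)}$, where $j=\lceil\beta\rceil-1$. Put $\|f\|_{C^0}=\|f\|_\infty$. On $[0,1]$ these norms are nondecreasing in $\beta$. Fix $s>0$ and $L>1$. For $0\le\alpha\le s$ and $0\le\rho\le2L$, define
\begin{align*}
\cP_\infty&\coloneqq\{(p_1,\dots,p_n):\|p\|_{C^s}\le L\},\\
\cP_{\alpha,\rho}&\coloneqq\{(p_1,\dots,p_n)\in\cP_\infty:\ \|p_i-p\|_{C^\alpha}\le\rho\text{ for all }i\}.
\end{align*}
Thus $\rho$ measures the size of the dependence and $\alpha$ its regularity, while $\cP_\infty$ leaves it unrestricted. The model of the earlier papers is $\cP_0\coloneqq\cP_{s,0}$. For $\nu=(\alpha,\rho)$ or $\nu=\infty$, the minimax risk is
\[
R_\nu\coloneqq\inf_{\widehat p}\sup_{\cP_\nu}\E|\widehat p(u)-p(u)|.
\]
Write $\tilde t\coloneqq n/\sum_it_i^{-1}$ and $m_0\coloneqq\lceil n^{1/(2s+1)}\rceil$. For integers $k\ge0$, let
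\[
w(t,k)\coloneqq e^{-k^2/t}\,\ind(k\le t),\qquad w_i(k)\coloneqq w(t_i,k),\qquad N(k)\coloneqq\sum_{i=1}^nw_i(k),
\]
with the convention $1/0=\infty$. Unless stated otherwise, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ depend only on $s$, $L$, $u$ and two fixed cutoff functions.

\paragraph{Paper outline.} Section~\ref{sec:main} gives the error bounds, minimax rates and adaptive estimator. Section~\ref{sec:conc} lists open questions. Proofs are in Appendix~\ref{sec:proofs}.

\section{Main Theoretical Results}\label{sec:main}

\subsection{Error Bounds under Informative Trials}

The terms involving $\tilde t$ in \eqref{eq:old} come from substituting $X_i/t_i$ for $Q_i$ in the kernel. A polynomial kernel avoids this substitution. If $f(q)=\sum_jc_jq^j$ has degree at most $t$, define
\[
U_tf(x)\coloneqq\sum_jc_j\frac{(x)_j}{(t)_j},\qquad (x)_j\coloneqq x(x-1)\cdots(x-j+1).
\]
Then $\E\{U_tf(X)\}=f(q)$ for $X\sim\Bin(t,q)$. This classical identity also underlies the estimators of \citet{tian} and \citet{lk}.

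We use a smoothly truncated Chebyshev kernel, a standard device in approximation theory \citep[see][]{px}. Write $q=(1-\cos\theta)/2$ with $\theta\in[0,\pi]$, and let $\theta_0$ correspond to $u$. Fix an even $C^\infty$ function $\eta$ that is supported in $[-1/8,1/8]$ and equals $1$ near $0$. Set $K_0\coloneqq0$ and
\[
K_k(q)\coloneqq\frac{2}{\pi\sin\theta_0}\sum_{j\in\mathbb Z}\eta(j/k)\cos(j\theta_0)\cos(j\theta),\qquad k\ge1.
\]
This is a polynomial in $q$ of degree at most $k/8$. It acts as a kernel of bandwidth $1/k$ at $u$.

\begin{lemma}[Localized unbiased kernels]\label{lem:kernel}
For $k\ge0$ and $0\le\beta\le s$, we have $\|K_k\|_\infty\lesssim k$ and
\begin{equation}\label{eq:jackson}
\Big|\int K_kf-f(u)\Big|\lesssim\|f\|_{C^\beta}(k+1)^{-\beta}.
\end{equation}
If $k\le t$, $q\in[0,1]$ and $X\sim\Bin(t,q)$, then
\begin{equation}\label{eq:local}
\E\{U_tK_k(X)^2\}\lesssim\frac{k^2}{w(t,k)\,(1+k|q-u|)^2},\qquad \max_{0\le x\le t}|U_tK_k(x)|\lesssim\frac{k}{w(t,k)}.
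\end{equation}
\end{lemma}

The second-moment bound holds for each $q$. It is localized at scale $1/k$ even when that scale is finer than the binomial noise level $t^{-1/2}$. This is what allows us to treat arbitrary $p_i$.

Choose a target resolution $m\ge1$, and give each unit its own resolution $k_i\in\{0,\dots,\min(m,t_i)\}$. With $\bar K\coloneqq n^{-1}\sum_iK_{k_i}$, define
\begin{align}
\widetilde p(u)&\coloneqq\frac1n\sum_{i=1}^nU_{t_i}K_{k_i}(X_i),\label{eq:plain}\\
\widehat p(u)&\coloneqq\widetilde p(u)+\sum_{i:t_i\ge m}\frac{w_i(m)}{N(m)}\,U_{t_i}(K_m-\bar K)(X_i),\label{eq:aug}
\end{align}
the latter when $N(m)>0$. In \eqref{eq:plain}, all units have equal weight, and each contributes only the detail it can resolve. The correction in \eqref{eq:aug} imputes the remaining detail from the precise units.

\begin{theorem}\label{thm:bounds}
\leavevmode
\begin{enumerate}
\item Let $B\coloneqq n^{-1}\sum_{i:k_i<m}(k_i+1)^{-\alpha}$ and $V\coloneqq n^{-2}\sum_ik_i/w_i(k_i)$. On $\cP_{\alpha,\rho}$,
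\begin{align*}
|\E\{\widetilde p(u)\}-p(u)|&\lesssim m^{-s}+B,&\var\{\widetilde p(u)\}&\lesssim V,\\
|\E\{\widehat p(u)\}-p(u)|&\lesssim m^{-s}+\rho B,&\var\{\widehat p(u)\}&\lesssim V+m/N(m).
\end{align*}
\item Let $k_i=m\ind(i\in G)$ for some $G\subseteq\{i:t_i\ge m\}$, and let $\Xi_m\coloneqq\{\xi\in[0,1]^n:\sum_i\xi_i\le n/m\}$. On $\cP_\infty$,
\[
|\E\{\widetilde p(u)\}-p(u)|\lesssim m^{-s}+\frac{m|G^c|}{n},\qquad
\var\{\widetilde p(u)\}\lesssim\frac{m^2}{n^2}\max_{\xi\in\Xi_m}\sum_{i\in G}\frac{\xi_i}{w_i(m)}.
\]
\end{enumerate}
\end{theorem}

One choice of the $k_i$ gives bounds that can be compared directly with \eqref{eq:old}. For $t<m^2$, let
\[
\kappa_m(t)\coloneqq\min\Big\{t,\sqrt{t\log(em^2/t)}\Big\}.
\]

\begin{corollary}\label{cor:simple}
Let $h=1/m$. Take $k_i=m$ if $t_i\ge m^2$, and $k_i=\lfloor\kappa_m(t_i)/2\rfloor$ otherwise. On $\cP_{\alpha,\rho}$, we have $\var\{\widetilde p(u)\}\lesssim1/(nh)$ and
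\[
|\E\{\widetilde p(u)\}-p(u)|\lesssim h^s+\frac1n\sum_{i:t_i<m^2}\kappa_m(t_i)^{-\alpha}\le h^s+\frac{1}{h^{(2-\alpha)_+}\,\tilde t}.
\]
\end{corollary}

When $\alpha=1$, the term $\tilde t^{-1/2}$ of \eqref{eq:old} is absent, although the $p_i$ may now differ. The model of \citet{lbk} permits $\alpha=s$. For $s\ge2$ the bias is then at most of order $h^s+1/\tilde t$, which also removes the term $1/(h\tilde t)$ left by their centered KDE.

\subsection{Minimax Rates}

We define the rate with an extra parameter $\ell\ge1$, which equals $1$ until Section~\ref{sec:tuning}. For an integer $m\ge1$, let
\begin{equation}\label{eq:d}
d_i\coloneqq\max_{1\le k\le m}\min\Big\{\rho k^{-\alpha},\frac{\ell m^sk}{nw_i(k)}\Big\},\qquad
d_i^\infty\coloneqq\min\Big\{m,\frac{\ell m^{s+2}}{nw_i(m)}\Big\},
\end{equation}
where $k$ ranges over integers, and put
\[
D_{\alpha,\rho}\coloneqq\frac1n\sum_id_i,\qquad D_\infty\coloneqq\max_{\xi\in\Xi_m}\frac1n\sum_i\xi_id_i^\infty,\qquad
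\Gamma_\nu(m;\ell)\coloneqq\frac{\ell m^{s+1}}{N(m)}+D_\nu.
\]
The critical resolution and the associated rate are
\[
m_\nu(\ell)\coloneqq\min\{m\ge1:\Gamma_\nu(m;\ell)\ge m^{-s}\},\qquad r_\nu(\ell)\coloneqq m_\nu(\ell)^{-s}.
\]
Since $N(m)\le n$, we always have $m_\nu(\ell)\le m_0\le n$.

\begin{theorem}\label{thm:minimax}
For every $n$, all $t_1,\dots,t_n$, and every $\nu\in([0,s]\times[0,2L])\cup\{\infty\}$,
\[
R_\nu\asymp r_\nu(1).
\]
The constants do not depend on $n$, the trial counts, or $\nu$.
\end{theorem}

The first term of $\Gamma_\nu$ is present without dependence, and $N(m)$ plays the role of the effective sample size in \citet{lk}. The term $D_\nu$ is the cost of informative trials. Each minimum in \eqref{eq:d} compares the bias from ignoring a unit at some resolution with the variance from using it. The maximum in $D_\infty$ selects the $n/m$ units with the fewest trials. In the worst case, these units supply a constant share of the mass of $p$ within distance $1/m$ of $u$.

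The lower bound perturbs different units at different resolutions, using the next lemma. Let $P_{t,f}$ be the law of a count with $t$ trials and mixing density $f$, and let $\omega_k(q)\coloneqq\{1+k^2(q-u)^2\}^{-1}$.

\begin{lemma}[Localized perturbations]\label{lem:psi}
For each integer $k\ge1$ there is a function $\psi_k$ with $\psi_k(u)=1$, $\int\psi_k=0$, $|\psi_k|\lesssim\omega_k$, and $\|\psi_k\|_{C^\beta}\lesssim k^\beta$ for $0\le\beta\le s$, such that the following holds. If $f$ and $f+a\psi_k$ are densities and $f\ge b\,\omega_k$ for some $b>0$, then for all $t\ge1$,
\[
\chi^2(P_{t,f+a\psi_k},P_{t,f})\lesssim\frac{a^2w(t,k)}{bk}.
\]
\end{lemma}

As in \citet{lk}, we damp a high-degree polynomial at the endpoints and use the spectrum of the Bernstein--Durrmeyer operator. Their reference density is uniform. The model $\cP_\infty$ requires reference densities that concentrate near $u$, which we handle with an integration by parts for the beta distribution.

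The rate is especially simple when every $p_i$ is as smooth as $p$.

\begin{corollary}\label{cor:average}
For fixed $\rho>0$, with constants that may also depend on $\rho$,
\[
R_{s,\rho}\asymp n^{-s/(2s+1)}+\frac1n\sum_{i:t_i<m_0^2}\kappa_{m_0}(t_i)^{-s}.
\]
\end{corollary}

For equal trials, the right side is the three-regime rate of \citet{lk}. Hence $R_{s,\rho}$ is, up to constants, the \emph{average} over $i$ of the minimax risks for $n$ units that all have $t_i$ trials.

\paragraph{Effect of units with very few trials.} Suppose a fraction $\epsilon\le1/2$ of the units have one trial and the others have at least $m_0^2$. For $2\le m\le m_0$, we have $\Gamma_{\alpha,\rho}(m;1)\asymp m^{s+1}/n+\rho\epsilon$ and $\Gamma_\infty(m;1)\asymp m^{s+1}/n+\min(m\epsilon,1)$. Therefore
\[
R_{\alpha,\rho}\asymp n^{-s/(2s+1)}+\rho\epsilon,\qquad R_\infty\asymp n^{-s/(2s+1)}+\epsilon^{s/(s+1)}.
\]
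Such units are harmless if $\rho=0$, but a fixed fraction of them rules out uniform consistency for any fixed $\rho>0$. The second rate coincides with that of \citet{lg} for density estimation under Huber contamination.

\subsection{Oracle Minimax Estimation}

If the $Q_i$ were observed, the minimax rate would be the oracle rate $n^{-s/(2s+1)}$. \citet{lbk} ask how large $\tilde t$ must be to retain it. Their sufficient conditions are $\tilde t\gtrsim n^{2s/(2s+1)}$ for the KDE when $s>1$, and $\tilde t\gtrsim n^{(s+1)/(2s+1)}$ for the centered KDE when $s\ge2$. We give the sharp condition in each model.

\begin{corollary}\label{cor:oracle}
Fix $\nu$ and a sequence $T_n\ge1$. The supremum of $R_\nu$ over all trial profiles with $\tilde t\ge T_n$ is $O(n^{-s/(2s+1)})$ if and only if $\liminf_nT_n/T_n^*>0$, where $T_n^*$ is as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
&Model&$T_n^*$\\
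\midrule
(a)&$\rho=0$&$n^{2/(2s+1)}$\\
(b)&$\rho>0$, $\alpha\ge\min(s,2)$&$n^{\max(s,2)/(2s+1)}$\\
(c)&$\rho>0$, $\alpha<\min(s,2)$&$n^{(s+2-\alpha)/(2s+1)}/\log n$\\
(d)&$\nu=\infty$&$n^{(s+3)/(2s+1)}/\log n$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

Row (a) agrees with the threshold of \citet{lk} for equal trials. For $s>1$, row (b) is polynomially weaker than both conditions of \citet{lbk}. For $s\ge3$, even row (d), which assumes nothing about the dependence, is weaker than the condition obtained from their main theorem.

\subsection{Tuning Parameter Selection}\label{sec:tuning}

The best choice of $m$ and the $k_i$ depends on $\nu$, which is rarely known. We select among models in the manner of \citet{lepski}, using one estimator for each pair of models as in \citet{cl}. A final projection avoids any loss of rate on $\cP_0$. The construction is given in Appendix~\ref{sec:pfadapt}.

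\begin{theorem}\label{thm:adapt}
Let $\ell=\log(en)$.
\begin{enumerate}
\item There is an estimator $\widehat p_{\rm ad}(u)$, not depending on $\nu$, such that
\[
\sup_{\cP_0}\E|\widehat p_{\rm ad}(u)-p(u)|\lesssim R_{s,0}
\]
and, for every $\nu$ including $\nu=\infty$,
\[
\sup_{\cP_\nu}\E|\widehat p_{\rm ad}(u)-p(u)|\lesssim r_\nu(\ell)\lesssim\sqrt\ell\,R_\nu.
\]
\item For each $\delta>0$ there are $c_\delta,n_\delta>0$, depending also on $s,L,u$, such that the following holds for $n\ge n_\delta$ and all $(\alpha,\rho)$. If an estimator has risk at most $n^{-\delta}r_{\alpha,\rho}(\ell)$ when all $p_i$ are uniform, then its maximal risk over $\cP_{\alpha,\rho}$ is at least $c_\delta r_{\alpha,\rho}(\ell)$.
\end{enumerate}
\end{theorem}

Protection against informative trials therefore costs only a constant factor when the trials are uninformative. By the second part, no estimator with this property can improve on $r_{\alpha,\rho}(\ell)$ when $R_{\alpha,\rho}$ exceeds $R_{s,0}$ by a power of $n$.

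\paragraph{Why not adapt to $s$ as well?} Doing so can cost a power of $n$. Fix $0<s'<s/2$ and $\rho>0$. Let $n$ be even and $k=m_0$, and give half of the units $k-1$ trials and the others $n^2$. Put $f=ck^{-s'}\psi_k$ with $c>0$ small. The configuration $p_i\equiv1+f$ lies in the model $\cP_0$ of smoothness $s'$, whose minimax risk is $O(n^{-s'/(2s'+1)})$ by Theorem~\ref{thm:bounds}. Replacing $f$ by $-f$ on the first half gives $p\equiv1$. This configuration lies in the model $\cP_{s',\rho}$ of smoothness $s$, whose minimax risk is $O(k^{-s/2})$ by Corollary~\ref{cor:simple} with $m=\lfloor\sqrt{k-1}\rfloor$. By Lemma~\ref{lem:psi} the two configurations give the same law for the data. Their targets differ by $ck^{-s'}$, which exceeds both risks by a power of $n$. \citet{lg} found a related obstruction under contamination.

\section{Conclusion}\label{sec:conc}

We have found the pointwise minimax rate for a smooth binomial mixing density without assuming that success probabilities are unrelated to trial counts. Our results concern a fixed interior point and do not identify sharp constants. We have shown that the logarithmic adaptation cost is necessary only for bounded dependence with polynomially separated rates, and its necessity for $\cP_\infty$ is open. It would also be useful to allow the number of trials to depend on the observed outcomes, as happens under optional stopping.

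\appendix
\section{Proof of Main Results}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:kernel}}
\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$.

\emph{Localization.} For an even, compactly supported $C^\infty$ function $\zeta$, let $\check\zeta(y)=(2\pi)^{-1}\int\zeta(z)e^{\mathrm izy}dz$, an even Schwartz function. Poisson summation gives
\begin{equation}\label{eq:poisson}
S_{\zeta,k}(\theta)\coloneqq\sum_{j\in\mathbb Z}\zeta(j/k)\cos(j\theta_0)\cos(j\theta)=\pi k\sum_\pm\sum_{b\in\mathbb Z}\check\zeta\{k(\theta\pm\theta_0+2\pi b)\}.
\end{equation}
For $\theta\in[0,\pi]$, no point of $\pm\theta_0+2\pi\mathbb Z$ is closer to $\theta$ than $\theta_0$ is, and $|q-u|\le|\theta-\theta_0|$. Hence for each fixed $j\ge0$,
\begin{equation}\label{eq:decay}
|S_{\zeta,k}^{(j)}(\theta)|\le C_{\zeta,j}\,k^{j+1}(1+k|q-u|)^{-s-2}.
\end{equation}
In particular $\|K_k\|_\infty\lesssim k$ and $\int|K_k(q)||q-u|^\beta dq\lesssim k^{-\beta}$ for $0\le\beta\le s$.

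\emph{Approximation.} Since $dq=\tfrac12\sin\theta\,d\theta$, unfolding the sum in \eqref{eq:poisson} gives
\[
\int_0^1K_k(q)(q-u)^jdq=\int_{\mathbb R}\check\eta(y)g_j(\theta_0+y/k)\,dy,\qquad g_j(\theta)\coloneqq\Big(\frac{1-\cos\theta}2-u\Big)^j\frac{|\sin\theta|}{\sin\theta_0}.
\]
The function $g_j$ is bounded, and is smooth near $\theta_0$. The function $\check\eta$ has integral $1$, and its moments of positive order vanish. By Taylor's theorem, the integral equals $\ind(j=0)+O(k^{-s})$ for $0\le j<s$. For $\beta>0$, expand $f$ about $u$ to order $\lceil\beta\rceil-1$. The coefficients are at most $\|f\|_{C^\beta}$ in absolute value and the remainder is at most $\|f\|_{C^\beta}|q-u|^\beta$, which proves \eqref{eq:jackson}. For $\beta=0$, use $\int|K_k|\lesssim1$.

\emph{Derivatives of all orders.} Put $\sigma=\sqrt{q(1-q)}$. Every polynomial $f$ of degree at most $d$, $d>0$, satisfies the Bernstein-type inequality
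\begin{equation}\label{eq:bern}
\sigma^j|f^{(j)}(q)|\le(ed)^j\|f\|_\infty.
\end{equation}
To see this, assume $\sigma>0$ and $j\ge1$, and write $z\in\mathbb C$ as $\{1-\cos(a+\mathrm ib)\}/2$. The maximum principle for trigonometric polynomials gives $|f(z)|\le e^{d|b|}\|f\|_\infty$. With $y=1-2q$,
\[
4|z-q|^2=(\cos a-y\cosh b)^2+(1-y^2)\sinh^2b\ge4\sigma^2b^2.
\]
Thus $|f(z)|\le e^{d|z-q|/\sigma}\|f\|_\infty$. Cauchy's estimate on the circle $|z-q|=j\sigma/d$, together with $j!\le j^j$, gives \eqref{eq:bern}.

If $k\ge8$, both $K_k$ and $g(q)=k(q-u)K_k(q)$ have degree at most $k/4$, and both have sup norm $O(k)$ by \eqref{eq:decay}. Apply \eqref{eq:bern} to each. Using $k(q-u)K_k^{(j)}=g^{(j)}-jkK_k^{(j-1)}$ and $(1+j)(e/4)^j\lesssim(3/4)^j$, we get, uniformly in $j\ge0$,
\begin{equation}\label{eq:derivs}
\sigma^j|K_k^{(j)}(q)|\lesssim\frac{k\,(3k/4)^j}{1+k|q-u|}.
\end{equation}
If $k<8$, then $K_k$ is constant and \eqref{eq:derivs} follows from \eqref{eq:decay}.

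\emph{Second moment.} Write $X=Y_1+\dots+Y_t$ with Bernoulli $Y_b$. Let $H_j$ be the $j$th elementary symmetric polynomial in $Y_1-q,\dots,Y_t-q$. It is a function of $X$, with mean $\binom tj(q'-q)^j$ when the success probability is $q'$. Completeness of the binomial family then gives the Hoeffding decomposition
\begin{equation}\label{eq:hoeff}
U_tK_k(X)=\sum_{j\le k/8}\frac{K_k^{(j)}(q)}{(t)_j}H_j,
\end{equation}
as an identity valid for every $q$ and every outcome. When the success probability is $q$, the $H_j$ are orthogonal and $\E H_j^2=\binom tj\sigma^{2j}$. Also $(t)_j\ge(7t/8)^j$, because $j\le t/8$. By \eqref{eq:derivs},
\[
\E\{U_tK_k(X)^2\}=\sum_{j\le k/8}\frac{\sigma^{2j}K_k^{(j)}(q)^2}{j!\,(t)_j}\lesssim\frac{k^2}{(1+k|q-u|)^2}\sum_{j\ge0}\frac1{j!}\Big(\frac{9k^2}{14t}\Big)^j.
\]
The last sum is at most $e^{k^2/t}$.

\emph{Sup norm.} Given $X=x$, take $q=x/t$ in \eqref{eq:hoeff}. Then $\sum_b(Y_b-q)=0$ and $\sum_b(Y_b-q)^2=t\sigma^2$. The inequality $|1+z|^2\le\exp(2\operatorname{Re}z+|z|^2)$ gives
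\[
\Big|\sum_jH_jz^j\Big|=\prod_b|1+z(Y_b-q)|\le e^{|z|^2t\sigma^2/2}.
\]
Cauchy's estimate on $|z|=k/(t\sigma)$ yields $|H_j|\le(t\sigma/k)^je^{k^2/(2t)}$, and this bound is trivial if $\sigma=0$. By \eqref{eq:derivs} and \eqref{eq:hoeff}, $|U_tK_k(x)|\lesssim ke^{k^2/(2t)}\sum_j(6/7)^j\lesssim k/w(t,k)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bounds}}
\begin{proof}
By \eqref{eq:jackson}, $|\int K_mp-p(u)|\lesssim m^{-s}$. Let $v_i=w_i(m)/N(m)$ and $p_v=\sum_iv_ip_i$. Unbiasedness of $U_t$ gives
\begin{align}
\E\{\widetilde p(u)\}-\int K_mp&=\frac1n\sum_{i:k_i<m}\int(K_{k_i}-K_m)p_i,\label{eq:bias}\\
\E\{\widehat p(u)\}-\int K_mp&=\frac1n\sum_{i:k_i<m}\int(K_{k_i}-K_m)(p_i-p_v).\notag
\end{align}

On $\cP_{\alpha,\rho}$ we have $\|p_i\|_{C^\alpha}\le3L$ and $\|p_i-p_v\|_{C^\alpha}\le2\rho$. By \eqref{eq:jackson}, $|\int(K_{k_i}-K_m)f|\lesssim\|f\|_{C^\alpha}(k_i+1)^{-\alpha}$, which proves both bias bounds. Integrating \eqref{eq:local} against $p_i\le3L$ gives $\E\{U_{t_i}K_k(X_i)^2\}\lesssim k/w_i(k)$, so $\var\{\widetilde p(u)\}\lesssim V$. Since $k/w_i(k)$ increases with $k$, Minkowski's inequality gives $\E\{U_{t_i}(K_m-\bar K)(X_i)^2\}\lesssim m/w_i(m)$ when $t_i\ge m$. The correction in \eqref{eq:aug} thus has variance at most $C\sum_{i:t_i\ge m}v_i^2m/w_i(m)=Cm/N(m)$. This proves the first part.

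On $\cP_\infty$, each integral in \eqref{eq:bias} is at most $\|K_m\|_\infty\lesssim m$ in absolute value, which gives the bias bound. For the variance, let
\[
\xi_i=\frac1{2L}\int\frac{p_i(q)}{(1+m|q-u|)^2}\,dq.
\]
Then $\xi_i\le1$, and $\sum_ip_i\le nL$ implies $\sum_i\xi_i\le n/m$. So $\xi\in\Xi_m$. By \eqref{eq:local}, $\E\{U_{t_i}K_m(X_i)^2\}\lesssim m^2\xi_i/w_i(m)$. Summing over $i\in G$ completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:simple}}
\begin{proof}
If $t_i\ge m^2$, then $k_i/w_i(k_i)\le em$. Otherwise let $y=m^2/t_i>1$. Since $1\le\log(ey)\le y$, we have $\sqrt{t_i}\le\kappa_m(t_i)\le\min(m,t_i)$, and
\[
k_i/w_i(k_i)\le m\sqrt{\log(ey)/y}\,(ey)^{1/4}\lesssim m.
\]
Hence $V\lesssim m/n$. For the bias, $k_i+1\ge\kappa_m(t_i)/2$ and $\kappa_m(t_i)^{-\alpha}\le t_i^{-\alpha/2}\le m^{(2-\alpha)_+}/t_i$ whenever $t_i<m^2$. Now apply Theorem~\ref{thm:bounds}.
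\end{proof}

\subsection{Proof of Lemma \ref{lem:psi}}
\begin{proof}
\emph{Construction.} Let $J=\lceil s\rceil$ and $M=(2J+5)k$. Fix an even $C^\infty$ function $\zeta\ge0$ that is supported in $\{1\le|z|\le4\}$ and equals $1$ on $[2,3]$. Put $S=S_{\zeta,M}$. Since $\cos^2(j\theta_0)+\cos^2\{(j+1)\theta_0\}\ge1-|\cos\theta_0|$, we have $S(\theta_0)\gtrsim k$. Define
\[
\psi_k(q)\coloneqq\Big(\frac{\sin\theta}{\sin\theta_0}\Big)^{2J+1}\frac{S(\theta)}{S(\theta_0)},
\]
so that $\psi_k(u)=1$. If $g$ is a polynomial of degree at most $2k$, then $g(q)\sin^{2J+2}\theta$ is a cosine polynomial of degree less than $M$. All frequencies of $S$ are at least $M$, so
\begin{equation}\label{eq:orth}
\int_0^1g(q)\psi_k(q)\,dq=0\qquad\text{whenever }\deg g\le2k.
\end{equation}
Each application of $d/dq=(2/\sin\theta)\,d/d\theta$ lowers the power of $\sin\theta$ by at most two. Hence \eqref{eq:decay} gives
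\begin{equation}\label{eq:psider}
|\psi_k^{(j)}|\lesssim k^j\omega_k,\qquad 0\le j\le J.
\end{equation}
For $j<J$ it follows that $|\psi_k^{(j)}(q)-\psi_k^{(j)}(q')|\lesssim k^j\min(1,k|q-q'|)$, so $\|\psi_k\|_{C^\beta}\lesssim k^\beta$.

\emph{Divergence.} For $x=0,\dots,t$, let $B_x\sim\text{Beta}(x+1,t-x+1)$ and $Ag(x)=\E g(B_x)$. Then $P_{t,f}(x)=Af(x)/(t+1)$. Write $\|Ag\|_t^2=(t+1)^{-1}\sum_xAg(x)^2$.

By \citet[Theorem III.3]{der}, the operator $g\mapsto\sum_xAg(x)\binom txq^x(1-q)^{t-x}$ has the orthonormal Legendre polynomials $\phi_j$ of $[0,1]$ as eigenfunctions, with eigenvalues
\[
\lambda_j=\prod_{r=1}^j\frac{t+1-r}{t+1+r}\quad(j\le t),\qquad\lambda_j=0\quad(j>t).
\]
Its quadratic form is $\|Ag\|_t^2=\sum_j\lambda_j(\int g\phi_j)^2$. Since $(1-y)/(1+y)\le e^{-2y}$ on $[0,1]$, we have $\lambda_j\le e^{-j(j+1)/(t+1)}\le e^{-j^2/t}$ for $j\le t$. Therefore
\begin{equation}\label{eq:spec}
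\|Ag\|_t^2\le w(t,2k)\int g^2
\end{equation}
whenever $g$ is orthogonal to all polynomials of degree less than $2k$.

Let $\mu_x=\E B_x=(x+1)/(t+2)$. Jensen's inequality and $\var(B_x)\le1/t$ give
\[
\frac1{A\omega_k(x)}\le1+k^2\E(B_x-u)^2\le1+\frac{k^2}t+k^2(\mu_x-u)^2.
\]
Integration by parts gives $(t+2)\E\{(B_x-\mu_x)\psi_k(B_x)\}=\E\{B_x(1-B_x)\psi_k'(B_x)\}$. Hence
\[
(\mu_x-u)A\psi_k(x)=A\varphi(x),\qquad\varphi(q)\coloneqq(q-u)\psi_k(q)-\frac{q(1-q)\psi_k'(q)}{t+2}.
\]
By \eqref{eq:orth} and another integration by parts, $\varphi$ is orthogonal to all polynomials of degree less than $2k$. By \eqref{eq:psider}, $\int\psi_k^2\lesssim1/k$ and $k^2\int\varphi^2\lesssim(1+k^4/t^2)/k$. Using $Af\ge bA\omega_k$ and \eqref{eq:spec}, we obtain
\begin{align*}
\chi^2(P_{t,f+a\psi_k},P_{t,f})&\le\frac{a^2}b\Big\{\Big(1+\frac{k^2}t\Big)\|A\psi_k\|_t^2+k^2\|A\varphi\|_t^2\Big\}\\
&\lesssim\frac{a^2}{bk}\Big(1+\frac{k^2}t\Big)^2w(t,2k)\le\frac{a^2w(t,k)}{bk}.\qedhere
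\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

We prove two lemmas for general $\ell\ge1$, since Theorem~\ref{thm:adapt} also needs them.

\begin{lemma}\label{lem:upper}
For every pair $\nu,\nu'$ there is an estimator $\widehat p_{\nu,\nu'}=\widehat p_{\nu',\nu}$ such that, with $r=\max\{r_\nu(\ell),r_{\nu'}(\ell)\}$ and a constant $C_*$,
\[
\E\{\widehat p_{\nu,\nu'}-p(u)\}^2\lesssim r^2,\qquad\mathbb P\{|\widehat p_{\nu,\nu'}-p(u)|>C_*r\}\le2e^{-3\ell}
\]
on $\cP_\nu\cup\cP_{\nu'}$.
\end{lemma}

\begin{proof}
Let $m=\min\{m_\nu(\ell),m_{\nu'}(\ell)\}-1$. If $m=0$, then $r=1$ and the estimator $0$ works. Otherwise $m^{-s}\le2^sr$, and both $\Gamma_\nu(m;\ell)$ and $\Gamma_{\nu'}(m;\ell)$ are less than $m^{-s}$. In particular $m/N(m)\le m^{-2s}/\ell$. By Bernstein's inequality, it suffices to find a sum of independent terms with bias $O(m^{-s})$, variance $O(m^{-2s}/\ell)$, and every term bounded by $O(m^{-s}/\ell)$.

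Suppose first that one of the indices is $\infty$. Use $\widetilde p(u)$ as in the second part of Theorem~\ref{thm:bounds}, with $G=\{i:w_i(m)\ge\ell m^{s+1}/n\}$. Then $d_i^\infty=\ell m^{s+2}/\{nw_i(m)\}$ on $G$, and $d_i^\infty=m$ off $G$. If $|G^c|>n/m$, then $D_\infty\ge1$, a contradiction. So the indicator of $G^c$ lies in $\Xi_m$, and $m|G^c|/n\le D_\infty<m^{-s}$. This bounds the bias. The variance is $O(m^{-s}D_\infty/\ell)$. By \eqref{eq:local}, the term of a unit $i\in G$ is bounded by $Cm/\{nw_i(m)\}\le Cm^{-s}/\ell$. These bounds hold on $\cP_\infty$, which contains both models.

Now suppose neither index is $\infty$. For $\nu=(\alpha,\rho)$, let $k_i^\nu$ be the largest $k\in\{1,\dots,m\}$ with $\ell m^sk/\{nw_i(k)\}\le\rho k^{-\alpha}$, or $0$ if there is none. Then $k_i^\nu\le t_i$, and \eqref{eq:d} gives
\begin{equation}\label{eq:choice}
\frac{\ell m^sk_i^\nu}{nw_i(k_i^\nu)}\le d_i\le2L,\qquad \rho(k_i^\nu+1)^{-\alpha}\le d_i\quad\text{if }k_i^\nu<m.
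\end{equation}
Use $\widehat p(u)$ with $k_i=\max(k_i^\nu,k_i^{\nu'})$. On $\cP_\nu$, the second inequality gives $\rho B\le D_\nu<m^{-s}$, and the same argument applies on $\cP_{\nu'}$. The first inequality gives $V\le m^{-s}(D_\nu+D_{\nu'})/\ell$. Theorem~\ref{thm:bounds} now yields the bias and variance bounds. By \eqref{eq:local} and \eqref{eq:choice}, the total term of unit $i$ is bounded by a constant times $k_i/\{nw_i(k_i)\}+m/N(m)\lesssim m^{-s}/\ell$.
\end{proof}

\begin{lemma}\label{lem:lower}
There is a constant $c_0>0$ such that, for every $\nu$ and $0<c\le c_0$, the model $\cP_\nu$ contains configurations $(p_i^0)$ and $(p_i^1)$ whose targets are $1$ and $1+cr_\nu(\ell)/2$, and whose data laws satisfy
\[
1+\chi^2(\mathbb P_1,\mathbb P_0)\le\exp(Cc^2\ell).
\]
If $\nu\ne\infty$, all $p_i^0$ are uniform.
\end{lemma}

\begin{proof}
Let $m=m_\nu(\ell)$. We take $p_i^1=p_i^0+ca_i\psi_{k_i}$, where
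\[
\frac1n\sum_ip_i^0\equiv1,\qquad a_i\ge0,\qquad\frac1n\sum_ia_i=\frac{m^{-s}}2,\qquad1\le k_i\le m.
\]
The targets are then as stated. By Lemma~\ref{lem:psi}, the average $p^1$ satisfies $\|p^1-1\|_{C^s}\le Cc\le L-1$ for small $c$. Let $\chi_i^2$ be the divergence for unit $i$. Since $1+\chi^2(\mathbb P_1,\mathbb P_0)=\prod_i(1+\chi_i^2)$, it remains to check membership in the model and that $\sum_i\chi_i^2\lesssim c^2\ell$. One of the two terms of $\Gamma_\nu(m;\ell)$ is at least $m^{-s}/2$, which leaves three cases.

\emph{Case 1: $N(m)\le2\ell m^{2s+1}$.} Take $p_i^0=1$, $k_i=m$ and $a_i=m^{-s}/2$. For small $c$, both configurations lie in $\cP_0\subseteq\cP_\nu$. Lemma~\ref{lem:psi} with $b=1$ gives $\sum_i\chi_i^2\lesssim c^2m^{-2s-1}N(m)\le2c^2\ell$.

\emph{Case 2: $\nu=(\alpha,\rho)$ and $D_\nu\ge m^{-s}/2$.} Take $p_i^0=1$, and let $k_i$ be the smallest maximizer in the definition of $d_i$. Put $a_i=d_im^{-s}/(2D_\nu)\le d_i$. Since $a_i\le\rho k_i^{-\alpha}$, we have $\|p_i^1-1\|_{C^\alpha}\le Cc\rho\le\min(1,\rho/2)$ for small $c$. Thus $p_i^1\ge0$ and $\|p_i^1-p^1\|_{C^\alpha}\le\rho$. Since also $a_iw_i(k_i)/k_i\le\ell m^s/n$,
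\[
\sum_i\chi_i^2\lesssim c^2\sum_i\frac{a_i^2w_i(k_i)}{k_i}\le\frac{c^2\ell m^s}n\sum_ia_i=\frac{c^2\ell}2.
\]

\emph{Case 3: $\nu=\infty$ and $D_\infty\ge m^{-s}/2$.} Let $\xi$ attain the maximum in $D_\infty$. By averaging, we may take it constant on units with equal trial counts. Put $\bar\xi=n^{-1}\sum_i\xi_i\le1/m$ and $\gamma=\int_0^1\omega_m\le\pi/m$, and define
\[
p_i^0=1+\frac m8(\xi_i-\bar\xi)(\omega_m-\gamma).
\]
These functions integrate to $1$ and average to $1$. They satisfy
\[
p_i^0\ge1-\frac{\pi+1}8+\frac{m\xi_i}8\omega_m\ge\frac{m\xi_i}8\omega_m.
\]
Take $k_i=m$ and $a_i=\xi_id_i^\infty m^{-s}/(2D_\infty)\le\xi_id_i^\infty$. Since $a_i\le m\xi_i$ and $|\psi_m|\lesssim\omega_m$, we have $p_i^1\ge0$ for small $c$. Units with $\xi_i=0$ are not perturbed. For the others, Lemma~\ref{lem:psi} with $b=m\xi_i/8$ gives
\[
\chi_i^2\lesssim\frac{c^2a_i^2w_i(m)}{\xi_im^2}\le\frac{c^2a_id_i^\infty w_i(m)}{m^2}\le\frac{c^2\ell m^sa_i}n.
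\]
The right sides sum to $c^2\ell/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Take $\ell=1$. Lemma~\ref{lem:upper} with $\nu'=\nu$ gives the upper bound. In Lemma~\ref{lem:lower}, choose $c$ so that $\chi^2(\mathbb P_1,\mathbb P_0)\le1$. The total variation distance is then at most $1/2$, and Le Cam's two-point inequality gives $R_\nu\ge cr_\nu(1)/8$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:average}}
\begin{proof}
The upper bound is Corollary~\ref{cor:simple} with $m=m_0$. Theorem~\ref{thm:minimax} gives $R_{s,\rho}\gtrsim m_0^{-s}$. For the second term, compare the uniform configuration with the one in which each unit with $t_i<m_0^2$ has
\[
p_i=1+ck_i^{-s}\psi_{k_i},\qquad k_i=\lceil(s+2)\kappa_{m_0}(t_i)\rceil,
\]
and the other units are uniform. It lies in $\cP_{s,\rho}$ if $c$ is small in terms of $\rho$. If $\kappa_{m_0}(t_i)=t_i$, then $w_i(k_i)=0$. Otherwise $w_i(k_i)\le(t_i/m_0^2)^{s+1/2}$. As $k_i\ge\sqrt{t_i}$, Lemma~\ref{lem:psi} gives in both cases
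\[
\chi_i^2\lesssim c^2k_i^{-2s-1}w_i(k_i)\le c^2m_0^{-2s-1}\le c^2/n.
\]
The targets differ by $cn^{-1}\sum_{i:t_i<m_0^2}k_i^{-s}$, and $k_i\asymp\kappa_{m_0}(t_i)$. Le Cam's inequality finishes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:oracle}}
\begin{proof}
Throughout, $n$ is large and constants may depend on $\nu$.

\emph{Sufficiency.} Let $m=m_0$ and $\tilde t\gtrsim T_n^*$. In (a), Markov's inequality shows that at least half of the units have $t_i\ge\tilde t/2\gtrsim m^2$. So $N(m)\gtrsim n$, and Theorem~\ref{thm:bounds} applies to $\widehat p(u)$ with all $k_i=0$. Row (b) follows from Corollary~\ref{cor:simple}.

For (c) and (d), let $\tau=m^2/(\delta\log m)$, where $\delta=s-\alpha$ in (c) and $\delta=s$ in (d). Then $\tau\ge m$. Convexity of the exponential on $[0,\delta\log m]$ gives
\begin{equation}\label{eq:convex}
\min(e^{m^2/t_i},m^\delta)\le1+m^\delta\tau/t_i.
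\end{equation}

In (c), take $k_i=\lfloor\min\{m,t_i,m\sqrt{t_i/\tau}\}\rfloor$. By \eqref{eq:convex}, $V\le(m/n)(1+m^\delta\tau/\tilde t)$. If $k_i<m$, then $t_i<\tau$, and we claim that $(k_i+1)^{-\alpha}\le m^{-\alpha}\tau/t_i$. When the minimum is $m\sqrt{t_i/\tau}$, this holds because $\alpha<2$. Otherwise $t_i\le\delta\log m$, and the right side is at least $m^{2-\alpha}/(\delta\log m)^2\ge1$. Hence $B\le m^{-s}m^\delta\tau/\tilde t$. Since $m^\delta\tau\asymp T_n^*$, the estimator $\widetilde p(u)$ attains the oracle rate.

In (d), take $G=\{i:t_i\ge\tau\}$, so that $|G^c|/n\le\tau/\tilde t$. By Theorem~\ref{thm:bounds} and \eqref{eq:convex}, the bias is $O\{m^{-s}(1+m^{s+1}\tau/\tilde t)\}$ and the variance is $O\{(m/n)(1+m^{s+1}\tau/\tilde t)\}$. Here $m^{s+1}\tau\asymp T_n^*$.

\emph{Necessity.} Fix $\epsilon\in(0,1/2)$ and let $m=\lceil\epsilon m_0\rceil$. We exhibit a profile with $\Gamma_\nu(m;1)\ge m^{-s}$ and $\tilde t\ge c_\epsilon T_n^*$, where $c_\epsilon>0$. Theorem~\ref{thm:minimax} then gives $R_\nu\gtrsim\epsilon^{-s}m_0^{-s}$, with a constant free of $\epsilon$. If $T_n/T_n^*\to0$ along a subsequence, this profile is eventually admissible along it for every $\epsilon$, so the oracle rate fails.

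In (a), and in (b) with $s\le2$, give every unit $\lfloor m^2/\{(2s+1)\log(1/\epsilon)\}\rfloor$ trials. Then $N(m)\le n\epsilon^{2s+1}\le m^{2s+1}$, as required.

In the other cases, give $t$ trials to $\lceil nz\rceil$ units and $\lceil t/z\rceil$ trials to the rest, with $t$ and $z$ as below. In each case $z\to0$ and $nz\to\infty$, so $\tilde t\asymp t/z\ge c_\epsilon T_n^*$.
\begin{itemize}
\item In (b) with $s>2$, take $t=1$ and $z=2^\alpha m^{-s}/\rho$. Choosing $k=2$ in \eqref{eq:d} gives $d_i\ge\rho2^{-\alpha}$ on the first group.
\item In (c), take $t=\lfloor m^2/(2\log n)\rfloor$ and $z=m^{\alpha-s}/\rho$. Then $w(t,m)\le n^{-2}$, so $d_i\ge\rho m^{-\alpha}$ on the first group.
\item In (d), take the same $t$ and $z=m^{-s-1}$. Then $d_i^\infty=m$ on the first group, whose indicator lies in $\Xi_m$.
\end{itemize}
In all three cases $D_\nu\ge m^{-s}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adapt}}\label{sec:pfadapt}
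\begin{proof}
Write $r_\nu=r_\nu(\ell)$.

\emph{Construction.} Let $\cG$ consist of $\infty$ and the pairs $(sj/n,2Lj'/n)$ with $j,j'\in\{0,\dots,n\}$. With the estimators of Lemma~\ref{lem:upper}, define for $\nu\in\cG$ the closed interval
\[
I_\nu\coloneqq\big\{y\in[0,L]:|y-\widehat p_{\nu,\nu'}|\le C_*\max(r_\nu,r_{\nu'})\text{ for all }\nu'\in\cG\big\}.
\]
Let $\widehat\nu$ minimize $r_\nu$ among the $\nu\in\cG$ with $I_\nu\ne\emptyset$. Break ties by a fixed ordering that starts with $\nu_0=(s,0)$. Let $\widehat p_0$ be the estimator of Lemma~\ref{lem:upper} for the pair $(\nu_0,\nu_0)$, with $1$ in place of $\ell$. Define $\widehat p_{\rm ad}(u)$ as the point of $I_{\widehat\nu}$ nearest to $\widehat p_0$, or as $0$ if all the intervals are empty.

\emph{Models on the grid.} Suppose the truth lies in $\cP_\nu$ with $\nu\in\cG$. The event $\{p(u)\in I_\nu\}$ fails with probability at most $2|\cG|e^{-3\ell}\lesssim1/n$. The error is always at most $L$, so this failure contributes $O(1/n)=O(m_0^{-s})$ to the risk. On the event, $r_{\widehat\nu}\le r_\nu$. Both $\widehat p_{\rm ad}(u)$ and $p(u)$ are then within $C_*r_\nu$ of $\widehat p_{\nu,\widehat\nu}$. The risk is therefore $O(r_\nu)$.

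If $\nu=\nu_0$, then $r_{\nu_0}$ is the smallest rate because $D_{\nu_0}=0$. So $\widehat\nu=\nu_0$ on the event. Projection onto an interval containing $p(u)$ cannot increase the error of $\widehat p_0$. The risk on $\cP_0$ is thus $O\{r_{\nu_0}(1)\}=O(R_{s,0})$.

\emph{Models off the grid.} Given $\nu=(\alpha,\rho)$, round $\alpha$ down and $\rho$ up to obtain $\nu'=(\alpha',\rho')\in\cG$. Then $\cP_\nu\subseteq\cP_{\nu'}$, and $\rho'k^{-\alpha'}\le e^s(\rho k^{-\alpha}+2L/n)$ for $k\le n$. Since $\Gamma_\nu\ge1/n$, there is a constant $C\ge1$ with $\Gamma_{\nu'}(m;\ell)\le C\Gamma_\nu(m;\ell)$ for all $m\le n$. Apply this at $m=m_{\nu'}(\ell)$. As $\Gamma_\nu$ is nondecreasing in $m$, we get $m_\nu(\ell)\le\lceil C^{1/s}\rceil m_{\nu'}(\ell)$, that is, $r_{\nu'}\lesssim r_\nu$.

\emph{Size of the loss.} Let $a=\lceil\ell^{1/(2s)}\rceil$. Since $w_i$ is nonincreasing, a termwise comparison gives
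\[
(am)^s\,\Gamma_\nu(am;1)\ge m^s\,\Gamma_\nu(m;\ell).
\]
For $\nu=\infty$, this uses that $\xi/a\in\Xi_{am}$ whenever $\xi\in\Xi_m$. Hence $m_\nu(1)\le am_\nu(\ell)$, and $r_\nu\le a^sr_\nu(1)\lesssim\sqrt\ell R_\nu$. This proves the first part.

\emph{Lower bound.} We use a testing form of the constrained risk argument of \citet{bl}. In Lemma~\ref{lem:lower} with $\nu=(\alpha,\rho)$, choose $c$ so that $Cc^2\le\delta/2$. Let $F$ be the event that the estimator differs from $1$ by at least $cr_\nu/4$. Markov's inequality gives $\mathbb P_0(F)\le4n^{-\delta}/c$. By the Cauchy--Schwarz inequality,
\[
\mathbb P_1(F)^2\le\{1+\chi^2(\mathbb P_1,\mathbb P_0)\}\,\mathbb P_0(F)\le(4/c)(en)^{\delta/2}n^{-\delta}.
\]
This is at most $1/4$ for $n\ge n_\delta$. Off $F$, the error under $\mathbb P_1$ is at least $cr_\nu/4$. The risk under $\mathbb P_1$ is therefore at least $cr_\nu/8$.
\end{proof}

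\end{document}
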